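# A Short Proof of the Regret Bound for Online Strategic Classification with Noise and Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Mao and Liang (2025) state a $\tilde O(\sqrt T)$ regret bound for learning a halfspace from strategic agents when labels carry Massart noise and are seen only after acceptance. We give a short, self-contained proof that this bound is attained, by a simpler algorithm with the same assumptions and feedback. The proof tracks one potential function and uses only first and second moments. It needs no batches, refinement stage, mirror descent or martingale concentration. In dimension $d$ with noise level $\bar\eta$, it gives the smaller expected regret $O(\sqrt{dT}\ln T/(1-2\bar\eta)^{3/2})$, uniformly in the manipulation distance. Some change of algorithm is necessary: we show separately that the original update rule, as printed, can incur linear regret.

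## 1 Introduction

A lender who publishes an approval rule and hopes to improve it from experience faces three obstacles. Applicants who narrowly fail the rule alter their records to pass it. Rejected applicants never reveal whether they would have repaid. Finally, repayment is only a noisy function of the true record.

Zhao et al. [2025] formalize this problem for halfspaces with Massart noise. Their main result (Theorem 1) asserts that an efficient algorithm has expected regret

$$O\left(\frac{d\ln d\,(\ln T)^2}{(1-2\bar\eta)^8}+\frac{\sqrt{(\gamma+1)\,d\ln d\cdot T}\,\ln T}{(1-2\bar\eta)^2}\right),\tag{1}$$

where $\gamma$ is the largest distance an agent will move. Their argument takes about twenty lemmas. It obtains an acute starting angle, refines it, and then halves it repeatedly in batches. Each batch must succeed with high probability, which calls for sub-exponential tail estimates, martingale inequalities, a mirror descent bound and an averaging argument.

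This paper reaches (1) more directly, through three simplifications. First, we discard the component of each report along the announced normal vector. What remains is truthful, so no proxy features are needed. Second, we keep the exploration band wider than usual, of order $\sqrt T/t$ rather than $1/\sqrt t$ in cycle $t$. This costs one logarithm, which (1) already contains. In return, the noise measured in bandwidths has bounded total variance over the whole horizon, so no concentration or union bound is needed. Third, one potential function controls the trajectory from any acute starting angle. This removes the refinement stage and the induction over batches.

We prove (1) for our Algorithm S, not for the pseudocode of Zhao et al. No proof for that pseudocode is possible, because its update rule is biased and can incur linear regret (Appendix A.4). We therefore take their theorem to be the assertion that an explicit, efficient algorithm attains (1) on every instance of their model. We prove this in full, with a better bound. Appendix A.4 plays no part in the proof.

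### 1.1 Related Literature

**Strategic Classification** The model goes back to Hardt et al. [2016]. The best response in Lemma 1 and the device of raising the threshold by $\gamma$ appear in Ahmadi et al. [2021]. Harris et al. [2023] treat one-sided feedback with linear rewards, and Hutton et al. [2026] treat adversarial agents on manipulation graphs. The closest work is Zhao et al. [2025], and we know of no other derivation of (1). We keep their central idea of contrasting two parallel classifiers to learn about the band between them. We implement it with a random sign, as in one-point gradient estimation [Flaxman et al., 2005].

**Learning Halfspaces with Noise** Localization to shrinking bands is standard [Awasthi et al., 2017], and the batched scheme of Zhao et al. follows Zhang et al. [2020]. Like the last two papers, we initialize by averaging [Servedio, 2001]. Our mean update is a one-sided form of the ramp-loss gradient of Diakonikolas et al. [2020], who also take normalized tangential steps. Proposition 2 adapts the estimate in their Section 3.1. Their convergence analysis goes through stationary points and uses order $d/\epsilon^4$ samples for accuracy $\epsilon$, which is too slow for (1).

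**Drift Analysis** Hajek [1982] and Law et al. [2022] control processes with a restoring drift through exponential moments. Our potential instead grows linearly, like the Huber loss, and vanishes on a shrinking ball. The new ingredient here is its combination with the $\sqrt T/t$ schedule.

### 1.2 Notation

We take $d,T\ge2$ and put $\beta=1-2\bar\eta$. The norm $\|\cdot\|$ is Euclidean, $\mathbf e_1$ is the first coordinate vector, $\operatorname{sgn}(0)=1$ and $a_+=\max\{a,0\}$. For a unit vector $\mathbf w$, let $P_{\mathbf w}\mathbf x=\mathbf x-\langle\mathbf w,\mathbf x\rangle\mathbf w$. We write $\mathbb E_t$ for expectation given all cycles before $t$. As in (1), implied constants depend only on the constants in Assumption 2.

## 2 Problem Setup

In each cycle $t\le T$, the principal announces a linear classifier $\tilde h_t$. An agent then arrives with an independent copy $(\mathbf x_t,y_t)$ of a pair $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$ and reports a vector $\mathbf r_t$. The principal sees $\mathbf r_t$. She sees $y_t$ only if the agent is accepted, that is, if $\tilde h_t(\mathbf r_t)=1$.

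**Distributional Assumptions** These are the assumptions of Zhao et al., less one density bound that we do not need.

**Assumption 1** (Massart noise). *For an unknown unit vector $\mathbf w^\star$, the conditional probability $\eta(\mathbf x)$ that $y\ne\operatorname{sgn}\langle\mathbf w^\star,\mathbf x\rangle$ given $\mathbf x$ is at most $\bar\eta<1/2$.*

**Assumption 2** (Regularity). *There are constants $R,L_2,U_1,U_2,\delta,Q>0$ such that:*

1. *The projection of $\mathbf x$ on each two-dimensional subspace has a density $\phi$ with $\phi(\mathbf z)\ge L_2$ for $\|\mathbf z\|\le R$, and $\phi(\mathbf z)\le U_2e^{-\delta\|\mathbf z\|}$ everywhere.*
2. *For each unit $\mathbf w$, the density of $\langle\mathbf w,\mathbf x\rangle$ is at most $U_1$, and $\mathbb P(|\langle\mathbf w,\mathbf x\rangle|\ge s)\le e^{1-Qs}$ for $s>0$.*

Assumption 1 and integration of the tail bound give, with $M=2e/Q^2$,

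$$\mathbb E[y\mid\mathbf x]\operatorname{sgn}\langle\mathbf w^\star,\mathbf x\rangle\ge\beta,\qquad \mathbb E\langle\mathbf w,\mathbf x\rangle^2\le M,\qquad\mathbb E\|\mathbf x\|^2\le Md.\tag{2}$$

**Agent Feature Manipulation** Facing $\tilde h$, an agent chooses $\mathbf r$ to maximize $\tilde h(\mathbf r)-2\|\mathbf r-\mathbf x\|/\gamma$, breaking ties in favor of acceptance.

**Lemma 1.** *Under the classifier $\operatorname{sgn}(\langle\mathbf w,\mathbf r\rangle-m)$ with $\|\mathbf w\|=1$, an agent is accepted exactly when $\langle\mathbf w,\mathbf x\rangle\ge m-\gamma$. Moreover,*

$$P_{\mathbf w}\mathbf r=P_{\mathbf w}\mathbf x,\qquad \mathbf r\,\mathbb I(\langle\mathbf w,\mathbf r\rangle>m)=\mathbf x\,\mathbb I(\langle\mathbf w,\mathbf x\rangle>m).$$

**The Clairvoyant Optimal Classifier** Let $\tilde h_{\mathbf w,s}(\mathbf r)=\operatorname{sgn}(\langle\mathbf w,\mathbf r\rangle-\gamma-s)$. It accepts exactly the agents with $\langle\mathbf w,\mathbf x\rangle\ge s$. Hence $\tilde h^\star=\tilde h_{\mathbf w^\star,0}$ implements the Bayes rule and is optimal.

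**Principal's Regret** Let $\mathrm{Err}(\tilde h)$ be the probability that $\tilde h$ misclassifies an agent who responds to it optimally. The regret is

$$\mathrm{Reg}(\tilde{\mathbf h};T)=\sum_{t=1}^T\big(\mathrm{Err}(\tilde h_t)-\mathrm{Err}(\tilde h^\star)\big).$$

**Lemma 2.** *For every unit $\mathbf w$ and $s\ge0$,*

$$\mathrm{Err}(\tilde h_{\mathbf w,s})-\mathrm{Err}(\tilde h^\star)\le U_1s+\pi U_2\delta^{-2}\|\mathbf w-\mathbf w^\star\|.$$

## 3 The Algorithm

### 3.1 Overview of the Algorithm

Put $c_1=(R/8)\sqrt{L_2/U_2}$ and $c_2=L_2R^2/16$, and set

$$n=\left\lceil\frac{\sqrt{dT}}{\beta^{3/2}}\right\rceil,\qquad \epsilon_t=\frac{\sqrt2\,n}{t},\qquad b_t=c_1\sqrt\beta\,\epsilon_t,\qquad \lambda=\frac{2}{c_1c_2\beta^{3/2}}.$$

Here $\epsilon_t$ is the target accuracy in cycle $t$, and $b_t$ is the bandwidth.

---

**Algorithm S** (stopped after $T$ cycles)

1. In cycles $t<n$, announce $\operatorname{sgn}\langle\mathbf e_1,\mathbf r\rangle$. Compute $\mathbf v=\sum_{t<n}y_t\mathbf r_t\,\mathbb I(\langle\mathbf e_1,\mathbf r_t\rangle>0)$. Set $\mathbf w_n=\mathbf v/\|\mathbf v\|$, or $\mathbf w_n=\mathbf e_1$ if $\mathbf v=\mathbf 0$.
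2. In each cycle $t\ge n$:
   - Draw a fair sign $\sigma_t$. Announce $\tilde h_{\mathbf w_t,0}$ if $\sigma_t=1$, and $\tilde h_{\mathbf w_t,b_t}$ otherwise.
   - Set $\mathbf g_t=2\sigma_ty_tP_{\mathbf w_t}\mathbf r_t$ if the agent is accepted, and $\mathbf g_t=\mathbf 0$ otherwise.
   - Set $\hat{\mathbf w}_{t+1}=\mathbf w_t+\lambda\mathbf g_t/(t+1)$ and $\mathbf w_{t+1}=\hat{\mathbf w}_{t+1}/\|\hat{\mathbf w}_{t+1}\|$.

---

The algorithm needs the same prior knowledge as that of Zhao et al.: $T$, $d$, $\gamma$, $\bar\eta$ and the regularity constants. It uses only labels of accepted agents and takes $O(d)$ operations per cycle.

### 3.2 Initialization

We need only an acute starting angle, since this gives $\|\mathbf w_n-\mathbf w^\star\|\le\sqrt2=\epsilon_n$. Chebyshev's inequality is enough to obtain it.

**Proposition 1.** *If $n\le T$, then $\mathbb P(\|\mathbf w_n-\mathbf w^\star\|>\epsilon_n)=O(n/T)$.*

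### 3.3 The Contrast between Two Thresholds

By Lemma 1, agents whom both classifiers would accept cancel in the mean of $\mathbf g_t$. Together with (2), this gives

$$\mathbb E_t\mathbf g_t=\mathbb E_t\big[y_tP_{\mathbf w_t}\mathbf x_t\,\mathbb I(0\le\langle\mathbf w_t,\mathbf x_t\rangle<b_t)\big],\qquad\mathbb E_t\|\mathbf g_t\|^2\le4Md.\tag{3}$$

Write $D_t=\|\mathbf w_t-\mathbf w^\star\|$. The mean points toward $\mathbf w^\star$ unless $\mathbf w_t$ is already accurate or is near $-\mathbf w^\star$.

**Proposition 2.** *If $\epsilon_t\le D_t\le\sqrt3$, then $\lambda\langle\mathbf w^\star,\mathbb E_t\mathbf g_t\rangle\ge2\epsilon_tD_t$.*

### 3.4 Tracking a Shrinking Ball

Proposition 2 says that, outside the ball of radius $\epsilon_t$ about $\mathbf w^\star$, the mean step moves inward at least twice as fast as the ball shrinks. The potential $(D_t-\epsilon_t)_+^2/D_t$ can therefore grow in expectation only through the second moment of the step. Capping the potential at a constant disposes of the region $D_t>\sqrt3$.

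**Proposition 3.** *For $n\le t\le T$, we have $\mathbb E D_t\le2\epsilon_t+O(n\ln T/T)$.*

## 4 Regret Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, for every $\gamma>0$, the classifiers announced by Algorithm S satisfy*

$$\mathbb E[\mathrm{Reg}(\tilde{\mathbf h};T)]=O\left(\frac{\sqrt{dT}\,\ln T}{(1-2\bar\eta)^{3/2}}\right).$$

*In particular, they attain the bound (1).*

The theorem follows by summing Proposition 3 and applying Lemma 2. Appendices A.1–A.3 contain the complete proof.

## 5 Concluding Remarks

The regret bound rests on one planar integral and one Taylor expansion. The same argument shows that the final classifier approaches the clairvoyant one, since Proposition 3 gives $\mathbb ED_T=O(\sqrt{d/T}\ln T/\beta^{3/2})$. As in the original theorem, the guarantee is in expectation, and the agents share a known cost function. We do not claim that the logarithm or the exponent $3/2$ is optimal.

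## References

S. Ahmadi, H. Beyhaghi, A. Blum and K. Naggita. The strategic perceptron. *EC*, 2021.

P. Awasthi, M.-F. Balcan and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63, 2017.

I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020. arXiv:2002.05632.

A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.

K. Harris, C. Podimata and Z. S. Wu. Strategic apple tasting. *NeurIPS*, 2023.

C. Hutton, A. Melrod and H. Shao. On randomized algorithms in online strategic classification. *COLT*, 2026. arXiv:2602.06257.

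K. Law, N. Walton and S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243, 2022.

R. Servedio. *Efficient Algorithms in Computational Learning Theory*. PhD thesis, Harvard University, 2001.

C. Zhang, J. Shen and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*, 2020. arXiv:2002.04840.

T. Zhao, X. Mao and Y. Liang. Online strategic classification with noise and partial feedback. *NeurIPS*, 2025.

## A Technical Appendices

### A.1 Proofs for Section 2

*Proof of Lemma 1.* An agent with $\langle\mathbf w,\mathbf x\rangle\ge m$ is accepted at no cost and reports $\mathbf x$. For any other agent, the cheapest accepted report is $\mathbf x+(m-\langle\mathbf w,\mathbf x\rangle)\mathbf w$, which lies on the hyperplane. It gains $2$ and costs $2(m-\langle\mathbf w,\mathbf x\rangle)/\gamma$. He chooses it if $m-\langle\mathbf w,\mathbf x\rangle\le\gamma$, and reports $\mathbf x$ otherwise. All three claims follow. $\square$

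*Proof of Lemma 2.* Let $\theta$ be the angle between $\mathbf w$ and $\mathbf w^\star$. The two decisions can differ only on the band $0\le\langle\mathbf w,\mathbf x\rangle<s$ and on two wedges of angle $\theta$. The band has probability at most $U_1s$. In polar coordinates, the wedges have probability at most $2\theta\int_0^\infty U_2e^{-\delta\rho}\rho\,d\rho=2\theta U_2/\delta^2$. Finally, $2\theta\le\pi\|\mathbf w-\mathbf w^\star\|$. $\square$

### A.2 Proofs for Section 3

*Proof of Proposition 1.* By Lemma 1, $\langle\mathbf w^\star,\mathbf v\rangle$ is a sum of $n-1\ge n/2$ independent copies of $\xi=y\langle\mathbf w^\star,\mathbf x\rangle\mathbb I(\langle\mathbf e_1,\mathbf x\rangle>0)$. Project on a plane containing $\mathbf e_1$ and $\mathbf w^\star$. The even function $|\langle\mathbf w^\star,\mathbf z\rangle|$ has integral $2R^3/3$ over any half of the disc $\|\mathbf z\|\le R$. So (2) gives $\mathbb E\xi\ge2\beta L_2R^3/3$ and $\mathbb E\xi^2\le M$. By Chebyshev's inequality and $\beta^2n^2\ge T$,

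$$\mathbb P(\langle\mathbf w^\star,\mathbf v\rangle\le0)=O\big(1/(\beta^2n)\big)=O(n/T).$$

Outside this event, $D_n\le\sqrt2=\epsilon_n$. $\square$

*Proof of Proposition 2.* Condition on the past and drop the index $t$. Write $\mathbf w^\star=\mathbf w\cos\theta+\mathbf e\sin\theta$, where $\mathbf e\perp\mathbf w$ is a unit vector and

$$\sin\theta=D\sqrt{1-D^2/4}\ge D/2.$$

Let $X=\langle\mathbf w,\mathbf x\rangle$, $Z=\langle\mathbf e,\mathbf x\rangle$ and $z_0=2c_1\sqrt\beta$. Since $D\ge\epsilon$, we have $z_0\sin\theta\ge b$. So on the band $0\le X<b$, the number $\langle\mathbf w^\star,\mathbf x\rangle=X\cos\theta+Z\sin\theta$ has the sign of $Z$ whenever $|Z|>z_0$. By (2), throughout the band,

$$\mathbb E[y\mid\mathbf x]\,Z\ge\beta|Z|-2|Z|\,\mathbb I(|Z|\le z_0).$$

Since $L_2\le U_2$, we have $b\le\sqrt2c_1\le R/2$. The density of $(X,Z)$ is therefore at least $L_2$ on $[0,b)\times[-R/2,R/2]$. It is at most $U_2$ everywhere. Integrating,

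$$\mathbb E[yZ\,\mathbb I(0\le X<b)]\ge\beta L_2bR^2/4-2U_2bz_0^2=2c_2\beta b.$$

As $\langle\mathbf w^\star,P_{\mathbf w}\mathbf x\rangle=Z\sin\theta$, equation (3) gives $\langle\mathbf w^\star,\mathbb E\mathbf g\rangle\ge c_2\beta bD=2\epsilon D/\lambda$. $\square$

*Proof of Proposition 3.* For $\mathbf u\in\mathbb R^d$ with $\rho=\|\mathbf u\|$, let $F(\mathbf u)=(\rho-1)_+^2/\rho$, with $F(\mathbf 0)=0$. It is nondecreasing in $\rho$ and vanishes for $\rho\le1$. For $\rho>1$,

$$F(\mathbf u)=\rho-2+\rho^{-1},\qquad\nabla F(\mathbf u)=(1-\rho^{-2})\,\mathbf u/\rho,$$

and the Hessian eigenvalues $2\rho^{-3}$ and $\rho^{-1}-\rho^{-3}$ lie in $[0,2]$. The gradient is continuous at $\rho=1$, so it is $2$-Lipschitz. Thus

$$F(\mathbf u)\ge(\rho-2)_+,\qquad F(\mathbf u+\boldsymbol\Delta)\le F(\mathbf u)+\langle\nabla F(\mathbf u),\boldsymbol\Delta\rangle+\|\boldsymbol\Delta\|^2.\tag{4}$$

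*The rescaled error.* Put $\mathbf u_t=(\mathbf w_t-\mathbf w^\star)/\epsilon_t$. By the update rule,

$$\frac{\hat{\mathbf w}_{t+1}-\mathbf w^\star}{\epsilon_{t+1}}=\mathbf u_t+\boldsymbol\Delta_t,\qquad\text{where}\quad\boldsymbol\Delta_t=\frac{\mathbf w_t-\mathbf w^\star+\lambda\mathbf g_t}{\sqrt2\,n}.$$

Since $\mathbf g_t\perp\mathbf w_t$, we have $\|\hat{\mathbf w}_{t+1}\|\ge1$. Normalization is then projection on the unit ball, so it does not increase the distance to $\mathbf w^\star$. Hence $F(\mathbf u_{t+1})\le F(\mathbf u_t+\boldsymbol\Delta_t)$. By (3) and $n^2\ge dT/\beta^3$, there is a constant $K$ with

$$\mathbb E_t\|\boldsymbol\Delta_t\|^2\le(4+4\lambda^2Md)/n^2\le K/T.$$

*One step.* Suppose $D_t\le\sqrt3$, and let $\rho=\|\mathbf u_t\|$. If $\rho>1$, Proposition 2 and $\mathbf g_t\perp\mathbf w_t$ give

$$\langle\mathbf u_t/\rho,\ \mathbb E_t\boldsymbol\Delta_t\rangle\le\frac{D_t-2\epsilon_t}{\sqrt2\,n}=\frac{\rho-2}{t}.$$

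Hence $\langle\nabla F(\mathbf u_t),\mathbb E_t\boldsymbol\Delta_t\rangle\le(\rho-2)_+/t\le F(\mathbf u_t)/t$. This also holds if $\rho\le1$, where the gradient vanishes. Now apply (4), multiply by $\epsilon_{t+1}$, and use $\epsilon_{t+1}(1+1/t)=\epsilon_t$:

$$\mathbb E_t[\epsilon_{t+1}F(\mathbf u_{t+1})]\le\epsilon_tF(\mathbf u_t)+K\epsilon_{t+1}/T.\tag{5}$$

*Capping and summing.* Let $\Phi_t=\min\{\epsilon_tF(\mathbf u_t),\,1/20\}$. If $D_t>\sqrt3$, then

$$\epsilon_tF(\mathbf u_t)=(D_t-\epsilon_t)^2/D_t\ge(\sqrt3-\sqrt2)^2/2>1/20.$$

So either (5) applies and $\Phi_t=\epsilon_tF(\mathbf u_t)$, or $\Phi_t$ equals its cap and cannot increase. In both cases $\mathbb E_t\Phi_{t+1}\le\Phi_t+K\epsilon_{t+1}/T$. Proposition 1 gives $\mathbb E\Phi_n=O(n/T)$, and $\sum_{t=n}^T\epsilon_t\le\sqrt2\,n\ln T$. Therefore $\mathbb E\Phi_t=O(n\ln T/T)$.

Finally, $D_t\le2\epsilon_t+40\Phi_t$. Below the cap this follows from (4), and at the cap it follows from $D_t\le2$. Taking expectations completes the proof. $\square$

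### A.3 Proofs for Section 4

*Proof of Theorem 1.* The cycles $t<n$ contribute at most $n$ to the regret. If $n>T$, there are no others. Otherwise, Lemma 2, Proposition 3 and $b_t\le c_1\epsilon_t$ give

$$\mathbb E[\mathrm{Reg}(\tilde{\mathbf h};T)]\le n+\sum_{t=n}^TO\left(\epsilon_t+\frac{n\ln T}{T}\right)=O(n\ln T).$$

Since $n\le2\sqrt{dT}/\beta^{3/2}$, this is the stated bound. It is at most a constant times the second term of (1), because $\beta\le1$ and $(\gamma+1)\ln d\ge\ln2$. $\square$

### A.4 Why the Printed Update Must Be Changed

This supplement is independent of the proof above. It concerns Algorithm 1 of Zhao et al. and uses their parameters $\alpha_k,T_k,L_1$. We read $\mathbf w_1$ in line 4 of that algorithm as $\mathbf w_k$, as their text intends.

Their batch $k\ge0$ starts at $\mathbf w_k$. With $\mathbf g$ their gradient estimate, it repeats $T_k$ times the step

$$\hat{\mathbf w}=\arg\min_{\mathbf w'\in\mathcal W_k}\Big\{\langle\mathbf g,\mathbf w'\rangle+\frac{\|\mathbf w'-\mathbf w\|_p^2}{2a_k}\Big\},\qquad\mathbf w\leftarrow\frac{\hat{\mathbf w}}{\|\hat{\mathbf w}\|},\tag{6}$$

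and outputs the normalized average $\mathbf w_{k+1}$ of its iterates. Here $q=\ln(8d)$, $p=q/(q-1)$ and $a_k=(p-1)\alpha_k$. The set $\mathcal W_k$ is the unit ball cut by one linear constraint:

- For $k=0$, it is $\langle\mathbf w',\bar{\mathbf w}_0\rangle\ge\beta L_1R^2/2$, where $\bar{\mathbf w}_0$ is their initial estimate of $\mathbb E[y\mathbf x]$.
- For $k\ge1$, it is $\langle\mathbf w',\mathbf w_k\rangle\ge\cos(\pi/2^{k+1})$.

Their Lemmas 16 and 23 apply the mirror descent inequality to (6). However, the penalty is not a Bregman divergence, and the normalization is not accounted for.

**Proposition 4.** *Let $d=2$, $\gamma=1$ and $\eta(\mathbf x)\equiv\bar\eta$. Let $\mathbf x$ be uniform on the unit disc, and let $\mathbf w^\star$ have polar angle $\pi/8$. For every sufficiently small fixed $\beta>0$, the algorithm with update (6) and the parameters of Zhao et al. has expected regret $\Omega(T)$.*

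*Proof.* Below, $o(1)$ refers to $T\to\infty$ with $\beta$ fixed. For $k\le3$, their parameters give $a_k\to0$ with $a_kT_k$ bounded, and $a_0T_0\asymp\beta^{-4}$. We first ignore the linear constraint, and check later that it is slack.

*The step is asymmetric.* Write $\mathbf w=(\cos\psi,\sin\psi)$ and $\boldsymbol\tau=(-\sin\psi,\cos\psi)$. Substituting $\mathbf w'=\mathbf w+a_k\mathbf z$ turns (6) into minimizing $\langle\mathbf g,\mathbf z\rangle+\|\mathbf z\|_p^2/2$ subject to $2\langle\mathbf w,\mathbf z\rangle+a_k\|\mathbf z\|^2\le0$. The unique minimizer is continuous in $(a_k,\mathbf w,\mathbf g)$, and $\mathbf g$ is bounded. So $\psi$ changes by $a_k(\langle\boldsymbol\tau,\mathbf z(\mathbf g)\rangle+o(1))$ uniformly, where $\mathbf z(\mathbf g)$ is the minimizer over $\langle\mathbf w,\mathbf z\rangle\le0$. The map $\mathbf z(\cdot)$ is positively homogeneous.

Let $0<\psi<\pi/4$, and let $\mathbf J$ be the gradient of $\|\cdot\|_q^2/2$ at $\boldsymbol\tau$. It is a positive multiple of $(-\sin^{q-1}\psi,\cos^{q-1}\psi)$. Since $q>2$, we have $\langle\mathbf w,\mathbf J\rangle>0$. The unconstrained minimizer for $\mathbf g=\pm\boldsymbol\tau$ is $\mp\mathbf J$. Hence $\mathbf z(\boldsymbol\tau)=-\mathbf J$, while for $-\boldsymbol\tau$ the constraint binds and $\mathbf z(-\boldsymbol\tau)=\boldsymbol\tau/\|\boldsymbol\tau\|_p^2$. Thus

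$$\langle\boldsymbol\tau,\mathbf z(\boldsymbol\tau)+\mathbf z(-\boldsymbol\tau)\rangle=\|\boldsymbol\tau\|_p^{-2}-\|\boldsymbol\tau\|_q^2<0.\tag{7}$$

The last step is Hölder's inequality, which is strict because the coordinates of $\boldsymbol\tau$ have distinct nonzero magnitudes. By reflection, the sign is reversed for $-\pi/4<\psi<0$.

*Symmetric noise drives $\psi$ to zero.* As $\beta\to0$, the labels become fair coins and their bandwidths tend to zero. For $k\ge1$, the law of $\mathbf g$ then tends to that of $\xi\boldsymbol\tau$, uniformly in $\psi$. Here $\xi$ is bounded, symmetric and not identically zero, and its law does not depend on $\psi$. For $k=0$, the same holds conditionally on the agent lying in their band, and otherwise $\mathbf g=\mathbf 0$. That band has probability $\nu_0\asymp\beta^2$. Put $\nu_k=1$ for $k\ge1$, and $\varepsilon=\pi/200$.

By (7), there is $c>0$, independent of $\beta$, such that the following holds for small $\beta$ and large $T$. Whenever $\varepsilon\le|\psi|\le\pi/6$, the mean step points toward $\psi=0$ and has size at least $ca_k\nu_k$.

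The centered steps of a batch have total variance $O(a_k^2T_k)=o(1)$. By Kolmogorov's inequality for martingales, all their partial sums are $o(1)$ with probability $1-o(1)$. Suppose the batch starts at $|\psi_0|\le\pi/7$. Summing from the last visit to $[-\varepsilon,\varepsilon]$, or from the start if there is none, gives

$$|\psi_i|\le\max\{\varepsilon,\ |\psi_0|-ca_k\nu_ki\}+o(1)\qquad(i\le T_k).\tag{8}$$

*The later batches are trapped.* In probability, $\bar{\mathbf w}_0\to\beta\,\mathbb E|\langle\mathbf w^\star,\mathbf x\rangle|\,\mathbf w^\star$, and $\mathbb E|\langle\mathbf w^\star,\mathbf x\rangle|\ge L_1R^2$. The following statements therefore hold with probability $1-o(1)$.

- Batch 0 starts at angle $\pi/8+o(1)$. By (8), it stays within $\pi/4+o(1)$ of $\mathbf w^\star$, where its linear constraint is slack.
- Since $a_0\nu_0T_0\asymp\beta^{-2}$, all but an $O(\beta^2)$ fraction of its iterates have $|\psi|\le\varepsilon+o(1)$. So $\mathbf w_1$ has $|\psi|\le2\varepsilon$ when $\beta$ is small.
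- By (8), batches 1–3 keep $|\psi|\le2\varepsilon+o(1)$. Their linear constraints are therefore slack too.
- The constraints confine all later iterates to within $\sum_{k\ge4}\pi/2^{k+1}=\pi/16$ of $\mathbf w_4$. These iterates make an angle of at least $\pi/32$ with $\mathbf w^\star$.

Every classifier after the first $O(\ln^2T)$ cycles thus rejects a wedge of probability at least $1/64$ on which $\langle\mathbf w^\star,\mathbf x\rangle>0$. Each such cycle has excess error at least $\beta/64$. $\square$

Proposition 4 concerns only the rule (6). It does not affect the contrastive estimator of Zhao et al. Nor does it affect the method of Zhang et al. [2020], which takes a true Bregman step from the unnormalized iterate.
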